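# The size of the interpolation threshold in adversarially-trained linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training fits a model to worst-case perturbations of its inputs. In linear regression with $n$ samples and $m>n$ features, the minimum-norm interpolator solves this problem exactly when the perturbation radius is at most a threshold $\bar\delta$. The threshold has been expressed through a dual optimization problem, but this does not reveal its size. We determine the size for random designs. First, for Gaussian features, we express $\bar\delta$ through the norm and the test error of the interpolator, for every attack norm, covariance, signal and noise vector. Secondly, we obtain sharp constants for isotropic features and Gaussian noise: when $m/n\to\infty$, $\bar\delta\sim\sqrt{m/(2n\log n)}$ for $\ell_2$ attacks and $\bar\delta\sim\sqrt{\log(m/n)/(n\log n)}$ for $\ell_\infty$ attacks. This confirms the conjectured growth of $\bar\delta$ with $m$. Thirdly, when $m$ is proportional to $n$, we prove matching upper and lower bounds for bounded non-Gaussian features, including binary ones.

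## 1 Introduction

Adversarial training is a standard way to protect a model against small changes of its input. Linear regression is simple enough for its effect to be analysed exactly, and already there it behaves differently from lasso and ridge regression.

Given data $\{(x_i,y_i)\}_{i=1}^n$ in $\mathbb R^m\times\mathbb R$ and a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, adversarial training minimizes
$$R^{\rm adv}(\beta;\delta)=\frac1n\sum_{i=1}^n\max_{\|d_i\|\le\delta}\big(y_i-(x_i+d_i)^\top\beta\big)^2=\frac1n\sum_{i=1}^n\big(|y_i-x_i^\top\beta|+\delta\|\beta\|_*\big)^2 .$$

The main theorem of Ribeiro, Zachariah and Schön [1] concerns $\ell_2$ and $\ell_\infty$ attacks. It says that the minimum-norm interpolator minimizes $R^{\rm adv}$ for all $\delta$ below some $\bar\delta>0$. They asked for better bounds on $\bar\delta$ and conjectured from simulations that it increases with $m$.

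Later work [2, 3] identified $\bar\delta$ in terms of the solution of a dual problem. The explicit bounds for $\ell_\infty$ attacks in [2, Remark 1] place $\bar\delta$, for Gaussian data, between orders $1/n$ and $m/n$. This paper finds its actual size.

### 1.1 Setup

Let $X\in\mathbb R^{n\times m}$ have rows $x_i^\top$ and rank $n<m$, and let $y\neq0$. By duality,
$$V:=\min_{X\beta=y}\|\beta\|_*=\max_{\|X^\top\alpha\|\le1}\alpha^\top y .$$
Let $\hat\beta$ be a minimizer, with ties broken by the Euclidean norm. Let $\hat\alpha$ be a maximizer, which we call the *certificate*. It satisfies
$$\|\beta\|_*\ \ge\ \hat\alpha^\top X\beta=V+\hat\alpha^\top(X\beta-y)\qquad\text{for all }\beta. \tag{1}$$
In our models the certificate is almost surely unique (Section 2.2). We start from the following result of [2, Theorem 1] and [3, Theorem 5].

**Lemma 1 (Thresholds).** *Suppose that $\hat\alpha$ is unique, and set*
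$$\bar\delta=\frac1{n\|\hat\alpha\|_\infty},\qquad \bar\lambda=\frac1{\sqrt n\,\|\hat\alpha\|_2}.$$
*Then $\hat\beta$ minimizes $R^{\rm adv}(\cdot\,;\delta)$ if and only if $\delta\le\bar\delta$. It minimizes the square-root lasso objective $n^{-1/2}\|y-X\beta\|_2+\lambda\|\beta\|_*$ if and only if $\lambda\le\bar\lambda$.*

The data follow the model $y=X\beta^*+\varepsilon$. We write $\Delta=\hat\alpha^\top\varepsilon$ for the part of $V$ that is due to the noise. Since $\Delta=V-(X^\top\hat\alpha)^\top\beta^*$,
$$\big|\Delta-\|\hat\beta\|_*\big|\le\|\beta^*\|_* .$$
If $\|\cdot\|_*$ is differentiable at $\hat\beta$, its gradient there is $X^\top\hat\alpha$, so $\Delta$ is an explicit function of $\hat\beta$ and $\beta^*$.

Between scalar quantities, $A\sim B$ means that $A/B\to1$ in probability as $n\to\infty$. We write $\mathrm{clip}_\mu$ for entrywise projection onto $[-\mu,\mu]$, and $\mathrm{soft}_\mu(z)=z-\mathrm{clip}_\mu(z)$.

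### 1.2 Summary of the contributions

**C-1.** *We give a formula for $\bar\delta$ that holds for every attack norm.* Its error bound has no explicit dependence on the dimension, the covariance or the norm.

**Theorem 2.** *Let the $x_i$ be independent $N(0,\Sigma)$ with $\Sigma\succ0$. Fix any norm, any $\beta^*$ and any $\varepsilon\ne0$. Put*
$$\sigma^2=\tfrac1n\|\varepsilon\|_2^2,\qquad r=\|\Sigma^{1/2}(\hat\beta-\beta^*)\|_2,\qquad\tau^2=\sigma^2+r^2 .$$
*On an enlarged probability space there is a standard Gaussian vector $g\in\mathbb R^n$, independent of $(\hat\beta,\Delta)$, such that with probability at least $1-C/n$,*
$$\left|\ \bar\delta\cdot\frac{\Delta\,\|\varepsilon+rg\|_\infty}{\sigma^2}-1\right|\le C\,\frac\tau\sigma\Big(\frac{\log^3n}{n}\Big)^{1/4}$$
*whenever the right-hand side is less than $1$. The constant $C$ is absolute.*

Here $\varepsilon+rg$ is distributed as the residual vector of $\hat\beta$ on $n$ fresh inputs with the same noise, and $\tau^2$ is the test error. Thus the threshold, which is a property of the training set, is governed by the largest *test* residual.

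**C-2.** *We find the threshold, with its constant, in the isotropic model of [1].*

**Theorem 3.** *Let $X$ have independent $N(0,1)$ entries, let $\varepsilon$ be an independent $N(0,\sigma^2I_n)$ vector with $\sigma>0$, and let $m/n\to\gamma\in(1,\infty]$.*

1. *For $\ell_2$ attacks and any $\beta^*$, with $\nu=1-n/m$ and $S=\|\beta^*\|_2^2/\sigma^2$,*
$$\bar\delta\sim\nu\sqrt{\frac{1+S\nu}{1+S\nu^2}}\ \sqrt{\frac{m}{2n\log n}} .$$
2. *For $\ell_\infty$ attacks, $\gamma=\infty$ and any $\beta^*$,*
$$\bar\delta\sim\sqrt{\frac{\log(m/n)}{n\log n}} .$$
3. *For $\ell_\infty$ attacks and $\gamma<\infty$, suppose that the empirical law of the numbers $\sqrt n\beta_j^*/\sigma$ converges weakly to the law of $\Theta$. Let $Z$ be standard normal and independent of $\Theta$. The equations*
$$\gamma\,\mathbb P(|\Theta+sZ|>\zeta s)=1,\qquad s^2=1+\gamma\,\mathbb E\big(\mathrm{soft}_{\zeta s}(\Theta+sZ)-\Theta\big)^2 \tag{2}$$
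*have a solution $\zeta,s>0$, and $\bar\delta\sim\zeta/\sqrt{2n\log n}$. In particular, if $\beta^*$ has $o(n)$ nonzero entries, then $\zeta$ is given by $\mathbb P(|Z|>\zeta)=1/\gamma$.*

**C-3.** *We show that the same order holds for non-Gaussian features.*

**Theorem 4.** *Fix $\kappa\ge2$ and let $1+1/\kappa\le m/n\le\kappa$. Let $X$ have i.i.d. entries with mean $0$, variance $1$ and absolute value at most $\kappa$. Let $\varepsilon$ be an independent $N(0,\sigma^2I_n)$ vector with $\sigma>0$. Each of the following statements holds with probability tending to one.*

1. *Fix any attack norm and any $\rho\ge1$. If $\|\hat\beta-\beta^*\|_2\le\rho\sigma$, then*
$$c\,\frac{\bar\lambda}{\sqrt{\log n}}\le\bar\delta\le C\,\frac{\bar\lambda}{\sqrt{\log n}},$$
*where $c,C>0$ depend only on $\kappa$ and $\rho$.*
2. *For $\ell_p$ attacks with $2\le p\le\infty$ and $\|\beta^*\|_2\le\kappa\sigma$,*
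$$c\,\frac{m^{1/p}}{\sqrt{n\log n}}\le\bar\delta\le C\,\frac{m^{1/p}}{\sqrt{n\log n}},$$
*where $c,C>0$ depend only on $\kappa$.*

Section 5 adds a deterministic inequality that extends the theorem of [1] to radii above $\bar\delta$.

### 1.3 Related work

**Adversarial training and interpolation.** The closest results are those in Lemma 1. Ribeiro et al. [2] found the formula for $\bar\delta$ and observed numerically that it grows with $m$. Stefansson et al. [3] extended it to Wasserstein robust regression and noted that $\bar\lambda\ge\bar\delta$, typically strictly. For Gaussian features and noise we show that the ratio is asymptotically $\sqrt{2\log n}$. Javanmard et al. [4] compute limiting risks of $\ell_2$-adversarial training at a fixed radius with $m$ proportional to $n$. By Theorem 3, every fixed radius eventually exceeds $\bar\delta$ in that regime.

A proposition in [1] bounds $\bar\delta$ below by the smallest nonzero $|X_{ij}|$, which would contradict Theorem 4 for $\pm1$ features. That bound does not hold in general. For $\ell_\infty$ attacks, $X=[\,I_2\ \ 0\,]$ and $y=(1,1)$, the zero vector beats every interpolator once $\delta>1/2$. The existence theorem of [1] remains valid by [2, 3].

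**Minimum-norm interpolators.** Gordon's inequality [5, 6] has been used to bound the risk of interpolators for general norms [7] and for the $\ell_1$ norm [8]. Kur and Pathak [9] study the latter through Gaussian polytopes, for which the scale $\sqrt{\log(m/n)}$ goes back to Gluskin [10]. Equations (2) are those derived by Li and Wei [11] for the risk of the minimum $\ell_1$-norm interpolator.

Descriptions of a rescaled residual as noise plus a Gaussian vector are known for the lasso [12] and for ridge regression [13]. They are phrased through empirical distributions or Lipschitz test functions, whereas $\bar\delta$ depends on the largest coordinate. A maximum over samples also produces the $2n\log n$ transition for support vector proliferation [14].

**Delocalization.** Nguyen and Vu [15] bound the largest coordinate of the normal to the span of $n-1$ independent vectors. For $\ell_\infty$ attacks, $\hat\alpha$ is also normal to a hyperplane, but the columns defining it are selected by the optimization and are not independent. Our Lemma 10 combines the truncation idea of Lyubarskii and Vershynin [16] with a known martingale proof of convex domination (compare [17]).

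## 2 Gaussian features and arbitrary norms

In this section we describe the direction $\hat u=\hat\alpha/\|\hat\alpha\|_2$. Write $\theta(u)\in[0,\pi]$ for the angle between $u$ and $\varepsilon$, and put $\hat\theta=\theta(\hat u)$. For $g\in\mathbb R^n$, let $g_\perp$ be its projection onto $\varepsilon^\perp$. Set
$$L=\sqrt{2\log n},\qquad\eta=8\,(L/\sqrt n)^{1/2}.$$
Here "with high probability" means with probability at least $1-C/n$, so we may assume that $n$ is large. Theorem 2 follows from two propositions. The first says that $\hat u$ is uniform apart from its angle with the noise, and the second identifies this angle.

**Proposition 5.** *In the setting of Theorem 2, $\hat\alpha$ is almost surely unique, and*
$$\hat u=\cos\hat\theta\,\frac{\varepsilon}{\|\varepsilon\|_2}+\sin\hat\theta\,\frac{g_\perp}{\|g_\perp\|_2}$$
*for a standard Gaussian vector $g$ independent of $(\hat\beta,\hat\theta,\|\hat\alpha\|_2)$. If instead $\varepsilon$ is $N(0,\sigma^2I_n)$ and independent of $X$, then $\hat u$ is uniform on the sphere, and*
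$$\bar\lambda/\bar\delta=\sqrt n\,\|\hat u\|_\infty\sim\sqrt{2\log n}. \tag{3}$$

**Proposition 6.** *In the setting of Theorem 2, $|\hat\theta-\arctan(r/\sigma)|\le3\eta$ with high probability.*

Rescaling $y$ does not change $\hat\alpha$, so we take $\|\varepsilon\|_2=\sqrt n$ in the proofs. For a standard Gaussian vector $g$, put $g_0=\sqrt n\,g_\perp/\|g_\perp\|_2$. With high probability,
$$\|g-g_\perp\|_2\le L,\qquad\big|\|g_\perp\|_2-\sqrt n\big|\le2L,\qquad\|g\|_\infty\le2L. \tag{4}$$
On this event,
$$\|g-g_0\|_2\le3L,\qquad\Big|\,\|\cos\phi\ \varepsilon\pm\sin\phi\ g\|_2-\sqrt n\,\Big|\le3L\quad\text{for all }\phi. \tag{5}$$

*Proof of Theorem 2.* Take $g$ from Proposition 5, and work on the events of (4) and Proposition 6. Put $\hat\phi=\arctan r$, so that $\cos\hat\phi=1/\tau$, and let
$$M=\|\cos\hat\phi\ \varepsilon+\sin\hat\phi\ g\|_\infty=\|\varepsilon+rg\|_\infty/\tau .$$
By (5), $M\ge1/2$. Also $\|\varepsilon\|_\infty\le\tau(M+2L)$. Hence $\|\varepsilon\|_\infty+\|g\|_\infty\le C\tau LM$.

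Since $g-g_\perp$ is a multiple of $\varepsilon$, (4) gives $\|g-g_0\|_\infty\le CLn^{-1/2}(\|\varepsilon\|_\infty+\|g\|_\infty)$. Now $\sqrt n\,\hat u=\cos\hat\theta\,\varepsilon+\sin\hat\theta\,g_0$ and $|\hat\theta-\hat\phi|\le3\eta$, so
$$\big|\sqrt n\|\hat u\|_\infty-M\big|\le C\tau\eta L\,M,\qquad|\tau\cos\hat\theta-1|\le3\tau\eta .$$
Finally $\Delta=\sqrt n\|\hat\alpha\|_2\cos\hat\theta$, and therefore
$$\bar\delta\,\Delta\,\|\varepsilon+rg\|_\infty=\tau\cos\hat\theta\cdot\frac{M}{\sqrt n\|\hat u\|_\infty}=1+O(\tau\eta L)$$
when $\tau\eta L$ is below an absolute constant. Since $\eta L=O((\log^3n/n)^{1/4})$, the theorem follows. ∎

### 2.1 Examples

**Gaussian noise.** Suppose that $\tau=O_P(\sigma)$ and $\|\beta^*\|_*=o_P(\|\hat\beta\|_*)$. We have $\bar\lambda=\|\varepsilon\|_2\cos\hat\theta/(\sqrt n\,\Delta)$, so Proposition 6 and (3) give
$$\bar\delta\sim\frac{\sigma^2}{\tau\,\|\hat\beta\|_*\sqrt{2\log n}} .$$
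Under these conditions, any result on the norm and risk of an interpolator yields its threshold.

**Other noise vectors.** Take $\ell_2$ attacks, $\Sigma=I$, $\beta^*=0$ and $m/n\to\infty$. Then $XX^\top/m$ is close to the identity in operator norm, so $\Delta=r=\|\hat\beta\|_2\sim\sigma\sqrt{n/m}$. For $\varepsilon\in\{\pm\sigma\}^n$, Theorem 2 gives
$$\bar\delta\sim\frac{\sqrt{m/n}}{1+\sqrt{2n\log n/m}},$$
and the logarithmic factor disappears once $m\gg n\log n$. If all the noise sits on one sample, then $\bar\delta\sim\sqrt m/n$. The interpolator has the same law in these two cases, but the thresholds have different orders.

### 2.2 Proof of Proposition 5

For fixed $X$ of rank $n$, the certificates are the subgradients of the convex function $y\mapsto V$. The certificate is therefore unique for Lebesgue-almost every $\varepsilon$. This covers Gaussian noise for any design.

By Fubini's theorem, there is some $\varepsilon_0\ne0$ for which uniqueness holds for almost every $X$. For invertible $A$, the map $(X,\varepsilon)\mapsto(AX,A\varepsilon)$ sends certificates $\alpha$ to $A^{-\top}\alpha$ and preserves null sets of matrices. Hence uniqueness holds almost surely for every fixed $\varepsilon\ne0$.

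If $A$ is orthogonal and fixes $\varepsilon$, this map preserves the law of $X$ and the values of $\hat\beta$, $\hat\theta$ and $\|\hat\alpha\|_2$, while it sends $\hat u$ to $A\hat u$. Conditionally on these three quantities, the direction of $\hat u_\perp$ is thus uniform in $\varepsilon^\perp$. (If $\hat u_\perp=0$, draw this direction independently.) To obtain $g$, give the direction an independent $\chi_{n-1}$ length and add an independent standard normal component along $\varepsilon$.

For Gaussian noise every orthogonal $A$ preserves the law of $(X,\varepsilon)$, so $\hat u$ is uniform on the sphere. Then (3) is the usual asymptotics of a Gaussian maximum. ∎

### 2.3 Proof of Proposition 6

Let $G\in\mathbb R^{n\times m}$, $g\in\mathbb R^n$ and $h\in\mathbb R^m$ be independent and standard Gaussian. *Gordon's inequality* [5, 6] states that, for compact sets $T,U$, continuous $\psi$ and real $c$,
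$$\mathbb P\Big(\min_{w\in T}\max_{u\in U}\big[u^\top Gw+\psi(w,u)\big]<c\Big)\le2\,\mathbb P\Big(\min_{w\in T}\max_{u\in U}\big[\|w\|_2\,g^\top u+\|u\|_2\,h^\top w+\psi(w,u)\big]\le c\Big).$$
By transposition it also holds with $\min_u\max_w$ on both sides. Define
$$\tau(w)=\sqrt{1+\|w\|_2^2},\qquad\phi(w)=\arctan\|w\|_2,\qquad\Omega(T)=\sup_{w\in T}\frac{(h^\top w)_+}{\tau(w)},$$
with $\Omega(\emptyset)=0$. The variable $\Omega(T)$ is 1-Lipschitz in $h$, so it is within $L$ of its mean with high probability.

**Lemma 7.** *Let $\|\varepsilon\|_2=\sqrt n$.*

*(a) For closed $T$, $\ \mathbb P(\varepsilon\in GT)\le2\,\mathbb P(\Omega(T)\ge\sqrt n-4L)+C/n$.*

*(b) Let $T$ be compact and let $U$ be a compact set of unit vectors. The probability that some $u\in U$ satisfies $u^\top(Gw-\varepsilon)\le0$ for all $w\in T$ is at most*
$$2\,\mathbb P\Big(\min_{u\in U}\max_{w\in T}\Big[\frac{h^\top w}{\tau(w)}-\sqrt n\cos\big(\theta(u)-\phi(w)\big)\Big]\le4L\Big)+\frac Cn .$$

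*Proof.* In (a) we may assume that $T$ is compact, by exhaustion. Apply Gordon's inequality with $c=L$ to $u^\top(Gw-\varepsilon)/\tau(w)$, in the variables $u$ and $w/\tau(w)$. For unit $u$, the comparison function is
$$u^\top\big(\sin\phi(w)\,g-\cos\phi(w)\,\varepsilon\big)+h^\top w/\tau(w).$$
By (5), the maximum of the first term over all unit $u$ is at least $\sqrt n-3L$. Together with the symmetry of $h$, this gives (a). Since $u^\top\varepsilon=\sqrt n\cos\theta(u)$ and $u^\top g_0\ge-\sqrt n\sin\theta(u)$, the first term is also at least $-\sqrt n\cos(\theta(u)-\phi(w))-3L$ for every unit $u$. This gives (b). ∎

Write $X=G\Sigma^{1/2}$ and $\hat w=\Sigma^{1/2}(\hat\beta-\beta^*)$. Let
$$K_t=\{w:\|\beta^*+\Sigma^{-1/2}w\|_*\le t\},\qquad K_\infty=\mathbb R^m .$$
Then $G\hat w=\varepsilon$ and $\hat w\in K_V$. By (1),
$$\hat u^\top(Gw-\varepsilon)\le0\qquad\text{for all }w\in K_V. \tag{6}$$
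We show that $\phi(\hat w)=\arctan r$ and $\hat\theta$ are both close to one deterministic angle.

*Step 1: locating $V$.* The function $\omega(t)=\mathbb E\,\Omega(K_t)$ is continuous and nondecreasing on $[0,\infty]$. It satisfies $\omega(0)\le1$ and $\omega(\infty)=\mathbb E\|h\|_2\ge\sqrt{m-1}\ge\sqrt n$. Choose a finite $t_-$ with $\omega(t_-)=\sqrt n-6L$. Choose a finite $t_+$ with $\omega(t_+)=\sqrt n+6L$ if there is one, and set $t_+=\infty$ otherwise. In both cases $\omega(t_+)\le\sqrt n+6L$.

Lemma 7(a) for $K_{t_-}$ gives $V>t_-$ with high probability. If $t_+$ is finite, then $\Omega(K_{t_+})\ge\sqrt n+5L$ with high probability. Lemma 7(b), with $T=K_{t_+}$ and $U$ the whole sphere, and (6) then give $V\le t_+$ with high probability.

*Step 2: the angle of $\hat w$.* We use projection onto a cone, as in [18]. Let $\Pi$ be the projection of $(h,0)$ onto the closed convex cone generated by $K_{t_+}\times\{1\}$. Then $\|\Pi\|_2=\Omega(K_{t_+})$. Let $\phi_h\in[0,\pi/2]$ be the angle between $\Pi$ and the last coordinate axis, with $\phi_h=0$ if $\Pi=0$.

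For $w\in K_{t_+}$, the unit vector $v=(w,1)/\tau(w)$ lies in the cone and makes angle $\phi(w)$ with that axis. Since $(h,0)-\Pi$ lies in the polar cone,
$$h^\top w/\tau(w)\le\Pi^\top v\le\Omega(K_{t_+})\cos\big(\phi(w)-\phi_h\big). \tag{7}$$

Let $\phi_0$ be a median of $\phi_h$, and put $T_\pm=\{w\in K_{t_+}:\pm(\phi(w)-\phi_0)\ge\eta\}$. By (7), each of the two variables $\Omega(T_\pm)-\cos\eta\ \Omega(K_{t_+})$ is nonpositive with probability at least $1/2$. They are 2-Lipschitz in $h$, so they are at most $2L$ with high probability. Moreover $\sqrt n(1-\cos\eta)\ge\sqrt n\,\eta^2/3\ge21L$. Hence, with high probability,
$$\Omega(T_\pm)\le(\sqrt n+7L)\cos\eta+2L\le\sqrt n-12L. \tag{8}$$
By Lemma 7(a), $\hat w\notin T_+\cup T_-$ with high probability. As $\hat w\in K_{t_+}$, we get $|\phi(\hat w)-\phi_0|<\eta$.

*Step 3: the angle of $\hat u$.* With high probability some $w\in K_{t_-}$ has $h^\top w/\tau(w)\ge\sqrt n-7L$. By (8), this $w$ satisfies $|\phi(w)-\phi_0|<\eta$. Let $U$ be the set of unit vectors with $|\theta(u)-\phi_0|\ge2\eta$. For every $u\in U$,
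$$h^\top w/\tau(w)-\sqrt n\cos(\theta(u)-\phi(w))\ge\sqrt n(1-\cos\eta)-7L\ge14L .$$
Apply Lemma 7(b) with $T=K_{t_-}$. Since $K_{t_-}\subset K_V$, (6) shows that $\hat u\notin U$ with high probability. Thus $|\hat\theta-\phi(\hat w)|<3\eta$. ∎

## 3 The growth of $\bar\delta$ with $m$

For Gaussian noise, (3) reduces the threshold to the Euclidean length of the certificate.

**Proposition 8.** *Equations (2) have a solution. In the three cases of Theorem 3, respectively,*
$$\frac1{\|\hat\alpha\|_2}\sim\nu\sqrt{\frac{m(1+S\nu)}{1+S\nu^2}},\qquad\frac1{\|\hat\alpha\|_2}\sim\sqrt{2\log(m/n)},\qquad\frac1{\|\hat\alpha\|_2}\sim\zeta .$$

*Proof of Theorem 3.* By (3), $\bar\delta\sim1/(\|\hat\alpha\|_2\sqrt{2n\log n})$. Substitute Proposition 8. ∎

### 3.1 Example: a fixed radius

In [1] the radius $\delta$ is held fixed, and the training error is seen to collapse as features are added. Theorem 3 locates the point at which the interpolator becomes optimal. For $\ell_2$ attacks it is $m=(2+o(1))\,\delta^2n\log n$. For $\ell_\infty$ attacks it is $\log m=(1+o(1))\,\delta^2n\log n$. The threshold thus grows with $m$ in both cases, but $\ell_\infty$ attacks need superexponentially many features to reach a fixed radius.

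### 3.2 Proof of Proposition 8

We take $\sigma=1$. Inequalities between random quantities hold with probability tending to one.

*Case 1.* With $W=XX^\top$ we have $\hat\alpha=W^{-1}y/\sqrt{y^\top W^{-1}y}$. Hence $\|\hat\alpha\|_2^{-2}=y^\top W^{-1}y/y^\top W^{-2}y$.

By rotation invariance we may take $\beta^*=\sqrt S\,z/\|z\|_2$, with $z$ an independent standard Gaussian vector. Given $X$, the vector $\tilde y=\sqrt{S/m}\,Xz+\varepsilon$ has law $N(0,SW/m+I)$. The spectrum of $W/m$ lies in a fixed compact subset of $(0,\infty)$, and $\|y-\tilde y\|_2=o_P(\|\tilde y\|_2)$. Chebyshev's inequality, conditionally on $X$, therefore gives
$$y^\top W^{-k}y\sim\frac Sm\operatorname{tr}W^{1-k}+\operatorname{tr}W^{-k},\qquad k=1,2 .$$
The Marchenko–Pastur law gives $\operatorname{tr}W^{-1}\sim n/(m\nu)$ and $\operatorname{tr}W^{-2}\sim n/(m^2\nu^3)$. For $\gamma=\infty$ these relations follow from $\|W/m-I\|_{\rm op}\to0$. Taking the ratio proves the claim.

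*Case 2.* Let $N(z)$ be the mean of the $n$ largest values among $|z_1|,\dots,|z_m|$. It is a norm, and $N(z)\le\|z\|_2/\sqrt n$. The unique certificate is a vertex of $\{\alpha:\|X^\top\alpha\|_\infty\le1\}$. So at least $n$ entries of $X^\top\hat\alpha$ have modulus $1$, and $1/\|\hat\alpha\|_2=N(X^\top\hat u)$.

For a norm with this bound, the Chevet–Gordon inequalities [5] state that
$$\mathbb EN(h)-1\le\mathbb E\min_{\|u\|_2=1}N(X^\top u)\le\mathbb E\max_{\|u\|_2=1}N(X^\top u)\le\mathbb EN(h)+1 .$$
The minimum and the maximum are $n^{-1/2}$-Lipschitz in $X$. Hence $1/\|\hat\alpha\|_2$ is within $2$ of $\mathbb EN(h)$.

Put $\Lambda=\sqrt{2\log(m/n)}\to\infty$. Then $\mathbb EN(h)\le\Lambda+\frac mn\mathbb E(|Z|-\Lambda)_+\le\Lambda+1$. For fixed $\epsilon\in(0,1)$, the number of $j$ with $|h_j|>(1-\epsilon)\Lambda$ is binomial, and its mean divided by $n$ tends to infinity. So $N(h)\ge(1-\epsilon)\Lambda$, and $\mathbb EN(h)/\Lambda\to1$.

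*Case 3.* We first solve (2). For each $s\ge1$ the first equation determines $\zeta(s)>0$, continuously in $s$. As $s\to\infty$, $\zeta(s)\to\zeta_0$, where $\gamma\,\mathbb P(|Z|>\zeta_0)=1$. Divide the right-hand side of the second equation by $s^2$. The result exceeds $1$ at $s=1$, and as $s\to\infty$ it tends to
$$\gamma\,\mathbb E\,\mathrm{soft}_{\zeta_0}(Z)^2<\gamma\,\mathbb E[Z\,\mathrm{soft}_{\zeta_0}(Z)]=1 .$$
So a solution exists. Fix any solution $(\zeta,s)$. The limit proved below shows that $\zeta$ is unique.

Condition on $\varepsilon$ and rescale so that $\|\varepsilon\|_2=\sqrt n$. This changes neither $\hat\alpha$ nor the limit law of $\Theta$. For $b>0$ define
$$f(w)=\frac{\|\beta^*+w\|_1-\|\beta^*\|_1}{\sqrt n},\qquad\Psi(b,w)=f(w)+b\Big(\frac{s^2+\tau(w)^2}{2s}-\frac{h^\top w}{\sqrt n}\Big).$$
The minimizer $w_b$ of $\Psi(b,\cdot)$ is given by
$$\sqrt n\,w_b=\mathrm{soft}_{s/b}(\sqrt n\beta^*+sh)-\sqrt n\beta^*=sh-\mathrm{clip}_{s/b}(\sqrt n\beta^*+sh).$$
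The $j$th entry of this vector is at most $s|h_j|+s/b$ in modulus. The law of large numbers therefore gives $\Psi(b,w_b)\to\psi(b)$ in probability, for a deterministic $\psi$. By concavity in $b$, the convergence is uniform on compact subsets of $(0,\infty)$.

With $z_b=sZ-\mathrm{clip}_{s/b}(\Theta+sZ)$, the envelope theorem gives
$$\psi'(b)=\frac{s^2+1+\gamma\mathbb Ez_b^2}{2s}-\gamma\,\mathbb E[Zz_b]=\frac{s^2+1-\gamma s^2}{2s}+\frac\gamma{2s}\,\mathbb E\min\Big\{(\Theta+sZ)^2,\frac{s^2}{b^2}\Big\}.$$
This is strictly decreasing in $b$. At $b=1/\zeta$, equations (2) and Gaussian integration by parts give $\gamma\mathbb Ez_b^2=s^2-1$ and $\gamma\mathbb E[Zz_b]=s$. Hence $1/\zeta$ is the unique maximizer of $\psi$. For $w_\star=w_{1/\zeta}$ we also obtain
$$\|w_\star\|_2^2\to s^2-1,\qquad h^\top w_\star/\sqrt n\to s,\qquad f(w_\star)\to\psi(1/\zeta). \tag{9}$$

Next we bound $f(\hat w)$ from below. Optimality of $w_\star$ gives, for all $w$,
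$$\zeta\big(f(w)-f(w_\star)\big)\ge(h/\sqrt n-w_\star/s)^\top(w-w_\star).$$
Fix a small $\epsilon>0$ and let $T=\{w:f(w)\le\psi(1/\zeta)-2\epsilon\}$. By (9) and Cauchy–Schwarz, all $w\in T$ satisfy
$$\frac{h^\top w}{\sqrt n}\le\frac{1-s\zeta\epsilon+w_\star^\top w}{s}\le\tau(w)\,\frac{\sqrt{(1-s\zeta\epsilon)^2+\|w_\star\|_2^2}}{s}.$$
The last fraction converges to a number below $1$. Lemma 7(a) gives $\hat w\notin T$, so $f(\hat w)\ge\psi(1/\zeta)-o_P(1)$.

Finally we bound $f(\hat w)$ from above. The vertex property gives $\sqrt n\le\|X^\top\hat\alpha\|_2\le\sqrt m$. All singular values of $X$ are of order $\sqrt n$, so $\|\hat\alpha\|_2\in[c,C]$ for constants $c,C>0$. Let $A\subset[c,C]$ be compact with $1/\zeta\notin A$. Let $R$ be a constant with $\|w_b\|_2\le R$ for all $b\in[c,C]$. If $\|\hat\alpha\|_2\in A$, then (1) gives
$$f(\hat w)\le\max_{\|\alpha\|_2\in A}\ \min_{\|w\|_2\le R}\Big[f(w)-\frac{\alpha^\top(Xw-\varepsilon)}{\sqrt n}\Big].$$
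By Gordon's inequality, the upper tail of the right-hand side is at most twice that of
$$\max_{\|\alpha\|_2\in A}\ \min_{\|w\|_2\le R}\Big[f(w)+\frac{\alpha^\top(\varepsilon-\|w\|_2\,g)-\|\alpha\|_2\,h^\top w}{\sqrt n}\Big].$$
By (5) and $\tau(w)\le(s^2+\tau(w)^2)/(2s)$, this is at most $\max_{b\in A}\Psi(b,w_b)+o(1)$. That bound converges to $\max_A\psi<\psi(1/\zeta)$. Comparing with the lower bound on $f(\hat w)$ gives $\mathbb P(\|\hat\alpha\|_2\in A)\to0$. Thus $\|\hat\alpha\|_2\to1/\zeta$. ∎

## 4 Non-Gaussian features

Without rotation invariance we compare different groups of samples directly. The idea is that a small group $J$ with large noise can be fitted only if the remaining constraints leave a wide set of parameters. This width can then be used to overshoot the labels of another group $I$, which limits the certificate on $I$.

We work in the setting of Theorem 4 with $\sigma=1$ and $n$ large. Constants depend only on $\kappa$ and $\rho$.

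**Proposition 9.** *There are constants $0<c_0\le1\le C_0$ with the following property. Fix $\varepsilon$ and disjoint nonempty index sets $I,J$ with $|I|+|J|\le n/2$. Put $D=\|\varepsilon_J\|_2$, and assume that*
$$|J|\le4D^2,\qquad|I|+\|\varepsilon_I\|_2^2\le c_0D^2 .$$
*Then, outside an event of probability at most $C_0e^{-c_0\min(D^2,n)}$, the conditions $\operatorname{rank}X=n$ and $\|\hat\beta-\beta^*\|_2\le\rho$ imply*
$$\|\hat\alpha_I\|_2\le C_0\|\hat\alpha_J\|_2 .$$

Call a matrix $Y$ with $m$ columns *regular* if $\|Y\|_{\rm op}\le C_1\sqrt n$ and $\|Yv\|_2\ge\frac12\sqrt n\|v\|_2$ for every $v$ with at most $c_1n$ nonzero entries. We use three standard facts.

- For suitable $c_1$ and $C_1\ge1$, any fixed set of at least $n/2$ rows of $X$ forms a regular matrix with probability at least $1-Ce^{-cn}$ [19, Theorems 5.39 and 5.65].
- The smallest singular value of $X$ is at least $c\sqrt n$ with probability at least $1-Ce^{-cn}$ [20].
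- A convex $\rho$-Lipschitz function of the entries of $X$ differs from its mean by more than $t$ with probability at most $Ce^{-ct^2}$ (Talagrand's inequality [21]).

*Proof of Theorem 4.* All statements below hold with probability tending to one. For part 1, we must show that $\|\hat\alpha\|_\infty/\|\hat\alpha\|_2$ has order $\sqrt{\log n/n}$.

For the upper bound, take $\lfloor n/k\rfloor$ disjoint blocks of size $k=\lceil A\log n\rceil$, with $A$ a large constant. Then $\|\varepsilon\|_\infty^2\le3\log n$, and every block $J$ has $\|\varepsilon_J\|_2^2\ge k/4$. Proposition 9 applies to each block $J$ and each $I=\{i\}$ with $i\notin J$, with failure probability at most $C_0n^{-3}$. For $i\in J$ its conclusion is trivial. A union bound gives
$$\|\hat\alpha\|_\infty\le C_0\min_J\|\hat\alpha_J\|_2\le C\sqrt{\log n/n}\ \|\hat\alpha\|_2 .$$

For the lower bound we exchange the roles. Let $J=\{j\}$, where $j$ maximizes $|\varepsilon_j|$, so that $D^2\ge\log n$. Take $\lfloor n/k'\rfloor$ fixed disjoint blocks $I$ of size $k'=\lfloor\frac{c_0}3\log n\rfloor$. Call a block good if it avoids $j$, has $\|\varepsilon_I\|_2^2\le2k'$, and the exceptional event of Proposition 9 for $(I,J)$ does not occur. On the event $D^2\ge\log n$, each of the last two requirements fails with probability at most $n^{-c}$. By Markov's inequality, at most $n^{1-c'}$ indices lie outside the good blocks. Hence
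$$\|\hat\alpha\|_2^2\le\big(C_0^2\,n/k'+n^{1-c'}\big)\|\hat\alpha\|_\infty^2\le C\frac n{\log n}\|\hat\alpha\|_\infty^2 .$$

For part 2, note that $\|y\|_2\le C\sqrt n$ and
$$1\ge\|X^\top\hat\alpha\|_p\ge m^{1/p-1/2}\|X^\top\hat\alpha\|_2\ge c\,m^{1/p}\|\hat\alpha\|_2 .$$
Therefore
$$\|\hat\beta\|_1\le m^{1/p}V\le C\sqrt n\ m^{1/p}\|\hat\alpha\|_2\le C'\sqrt n. \tag{10}$$
Split $\hat\beta=v+v'$, where $v$ keeps the $\lfloor c_1n\rfloor$ entries of largest modulus. By (10), $\|v'\|_2\le C$. Regularity of $X$ gives $\frac12\sqrt n\|v\|_2\le\|y\|_2+C_1\sqrt n\|v'\|_2$. So $\|\hat\beta\|_2\le C$, and part 1 applies with $\rho$ depending only on $\kappa$.

Given $\varepsilon$, the entries of $X^\top\varepsilon$ are independent and sub-Gaussian, so $\|X^\top\varepsilon\|_4\le Cn^{3/4}$. Hölder's inequality yields
$$n/2\le\varepsilon^\top y\le\|X^\top\varepsilon\|_4\,\|\hat\beta\|_1^{1/2}\|\hat\beta\|_2^{1/2},$$
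and thus $\|\hat\beta\|_1\ge c\sqrt n$. Now (10) shows that $m^{1/p}\|\hat\alpha\|_2$ lies between two positive constants. So $\bar\lambda$ has order $m^{1/p}/\sqrt n$, and part 1 completes the proof. ∎

### 4.1 Proof of Proposition 9

Let $\mathrm{gw}(T)=\mathbb E\sup_{w\in T}h^\top w$ be the Gaussian width, with $\mathrm{gw}(\emptyset)=0$. In general, replacing $h$ by a vector with bounded entries can reduce this quantity by a factor of order $\sqrt{\log m}$. The next lemma rules out this loss inside the kernel of a regular matrix.

**Lemma 10.** *Let $Y$ be a fixed regular matrix, and let $T$ be a nonempty bounded subset of a translate of $\ker Y$. Let $X'$ have $m$ columns and i.i.d. entries distributed as those of $X$. For every unit vector $u$,*
$$c_2\,\mathrm{gw}(T)\le\mathbb E\sup_{w\in T}u^\top X'w\le2\kappa\,\mathrm{gw}(T).$$

*Proof.* Write $a\preceq b$ if $\mathbb E\varphi(a)\le\mathbb E\varphi(b)$ for all convex $\varphi$. This order extends from coordinates to vectors with independent coordinates. Let $\xi$ be a random sign. A centered variable $a$ with $|a|\le\kappa$ satisfies $a\preceq\kappa\xi\preceq\kappa\sqrt{\pi/2}\,Z$. This proves the upper bound.

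The vector $z=X'^\top u$ has independent centered entries with $\mathbb Ez_j^2=1$ and $\mathbb Ez_j^4\le3\kappa^2$. By Hölder's inequality, $\mathbb E(z_j)_+=\frac12\mathbb E|z_j|\ge1/(4\kappa)$. It follows that $\mathbb E(z_j-t)_+\ge\mathbb E(\xi/(8\kappa)-t)_+$ for $|t|\le1/(8\kappa)$. For other $t$ the same inequality follows from Jensen's. So $\xi\preceq8\kappa z_j$, and
$$\mathrm{clip}_\mu(h)\preceq8\kappa\mu\,z\qquad\text{for every }\mu>0. \tag{11}$$

Translating $T$ changes none of the expectations, so assume that $0\in T\subset\ker Y$. Let $P$ be the orthogonal projection onto $\ker Y$, and let $Q$ be the nearest-point map onto the Euclidean ball of radius $2\sqrt m$. Set
$$\mu^2=\frac{8m}{c_1n}\le\frac{8\kappa}{c_1},\qquad F(h)=P\,\mathrm{soft}_\mu(Q(h)).$$
The vector $\mathrm{soft}_\mu(Q(h))$ has at most $c_1n/2$ nonzero entries. For a difference $v$ of two such vectors, regularity gives
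$$\|(I-P)v\|_2\ge\|Yv\|_2/\|Y\|_{\rm op}\ge\|v\|_2/(2C_1).$$
Hence $F$ is $\ell$-Lipschitz with $\ell=(1-1/(4C_1^2))^{1/2}<1$. It is odd, so $\mathbb EF(h)=0$.

We claim that $F(h)\preceq\ell h$. Write $h=B_1$ for a Brownian motion $B$. By Itô's formula, $F(h)=\int_0^1A_t\,dB_t$, where $A_t=\mathbb E[\nabla F(B_1)\mid B_t]$ has operator norm at most $\ell$. For an independent Brownian motion $B'$, put $\Xi=\int_0^1(\ell^2I-A_tA_t^\top)^{1/2}dB'_t$. Then $\mathbb E[\Xi\mid B]=0$, and $F(h)+\Xi$ has law $N(0,\ell^2I)$ by Lévy's characterization. Jensen's inequality proves the claim.

For $w\in T$ we have $Pw=w$, so
$$h^\top w\le\mathrm{clip}_\mu(h)^\top w+F(h)^\top w+\|h-Q(h)\|_2\|w\|_2 .$$
Gaussian concentration gives $\mathbb E\|h-Q(h)\|_2\le e^{-m/2}$. Also $\|w\|_2\le\sqrt{2\pi}\,\mathrm{gw}(T)$, because $0\in T$. Taking suprema and expectations, and using (11) and the claim, we get
$$\big(1-\ell-\sqrt{2\pi}\,e^{-m/2}\big)\,\mathrm{gw}(T)\le8\kappa\mu\ \mathbb E\sup_{w\in T}z^\top w .$$
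This is the lower bound. ∎

*Proof of Proposition 9.* Let $H=I\cup J$, so that $|H|\le5D^2$. Condition on the matrix $Y$ of rows outside $H$, and assume that it is regular. Define
$$T(t)=\{w:\ \|w\|_2\le\rho,\ \ Yw=\varepsilon_{H^c},\ \ \|\beta^*+w\|_*\le t\},\qquad t_*=\inf\Big\{t:\mathrm{gw}(T(t))\ge\frac D{4\kappa}\Big\}.$$
These objects do not depend on the rows in $H$. Each event discarded below has probability at most $Ce^{-cD^2}$.

*Step 1: $t_*\le V$.* The increasing union $T_0=\bigcup_{t<t_*}T(t)$ has width at most $D/(4\kappa)$. Put $u=\varepsilon_J/D$. If $T_0$ is nonempty, Lemma 10 gives $\mathbb E\sup_{T_0}u^\top X_Jw\le D/2$. By Talagrand's inequality we may assume that $u^\top X_Jw<D$ on $T_0$.

The vector $\hat w=\hat\beta-\beta^*$ has $u^\top X_J\hat w=D$, so $\hat w\notin T_0$. If $\|\hat w\|_2\le\rho$, then $\hat w\in T(V)$, and hence $t_*\le V$. In particular, only the case $t_*<\infty$ remains.

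*Step 2: the labels in $I$ can be overshot.* The convex set $T(t_*)$ is the decreasing intersection of the nonempty compact sets $T(t)$, $t>t_*$. So its width is at least $D/(4\kappa)$. Shrinking it toward one of its points gives a compact set $T_1\subset T(t_*)$ of width exactly $D/(4\kappa)$.

Apply the upper bound of Lemma 10 and Talagrand's inequality to each point of a $\frac12$-net of the unit sphere of $\mathbb R^H$. Such a net can be chosen with at most $5^{|H|}$ points. For a large constant $C_3$, this gives
$$\sup_{w\in T_1}\|X_Hw\|_2\le C_3D. \tag{12}$$

Put $c_3=c_2/(24\kappa)$. For each fixed unit $u\in\mathbb R^I$, the lower bound of Lemma 10 and Talagrand's inequality give $\max_{T_1}u^\top X_Iw\ge3c_3D$, with failure probability at most $Ce^{-cD^2}$. The sphere of $\mathbb R^I$ has a $(c_3/C_3)$-net with at most $e^{C|I|}\le e^{Cc_0D^2}$ points. For small $c_0$, a union bound and (12) give
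$$\max_{w\in T_1}u^\top X_Iw\ge2c_3D\qquad\text{for all unit }u\in\mathbb R^I. \tag{13}$$

*Step 3: the certificate.* If $\hat\alpha_I\ne0$, take $u=\hat\alpha_I/\|\hat\alpha_I\|_2$ and a maximizer $w$ in (13). Then $\|\beta^*+w\|_*\le t_*\le V$, and $Xw-\varepsilon$ vanishes outside $H$. By (1), (12) and (13),
$$0\ge\hat\alpha^\top(Xw-\varepsilon)\ge\|\hat\alpha_I\|_2\big(2c_3D-\|\varepsilon_I\|_2\big)-\|\hat\alpha_J\|_2(C_3+1)D .$$
For $c_0\le c_3^2$ we have $\|\varepsilon_I\|_2\le c_3D$. Therefore $\|\hat\alpha_I\|_2\le c_3^{-1}(C_3+1)\|\hat\alpha_J\|_2$. ∎

## 5 Radii above the threshold

The threshold is set by a single coordinate of the certificate. The training error beyond it is controlled by those coordinates that exceed $1/(n\delta)$, for any design.

**Proposition 11.** *Let $X$ have rank $n$, let $y\ne0$, and let $\hat\alpha$ be any certificate. For $0<\delta<\bar\lambda=1/(\sqrt n\|\hat\alpha\|_2)$, every minimizer $\beta$ of $R^{\rm adv}(\cdot\,;\delta)$ satisfies*
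$$\|y-X\beta\|_2\le\frac{2\delta V}{(1-\delta/\bar\lambda)^2}\ \big\|(n\delta|\hat\alpha|-\mathbf 1)_+\big\|_2 ,$$
*where $|\cdot|$ and $(\cdot)_+$ act entrywise.*

*Proof.* Put $e=|y-X\beta|$, $a=n\delta|\hat\alpha|$ and $d=\delta(V-\|\beta\|_*)$. The inequality $R^{\rm adv}(\beta;\delta)\le R^{\rm adv}(\hat\beta;\delta)=\delta^2V^2$ gives $d\ge0$ and
$$\|e-d\mathbf 1\|_2^2\le2\delta V(nd-\mathbf 1^\top e).$$
By (1), $nd\le a^\top e$. So the right-hand side is at most $2\delta V\|(a-\mathbf 1)_+\|_2\|e\|_2$. The same bound gives $\sqrt n\,d\le(\delta/\bar\lambda)\|e\|_2$, so the left-hand side is at least $(1-\delta/\bar\lambda)^2\|e\|_2^2$. ∎

For $\delta<1/(n\|\hat\alpha\|_\infty)$ the bound is zero, which recovers the theorem of [1].

Now take Gaussian features and noise, any norm, and $\delta=k\bar\delta$ with $k>1$ fixed. By Proposition 5, $\delta/\bar\lambda\to0$, and $n^{1-1/k^2+o_P(1)}$ entries of $a$ exceed $1$. Each entry is at most $k$, and $\delta V\le k\|y\|_1/n$. Hence
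$$\|y-X\beta\|_2^2\le n^{-1/k^2+o_P(1)}\,\|y\|_2^2 .$$
The relative training error thus stays polynomially small at every fixed multiple of the threshold.

## 6 Conclusion

We have determined how large the radius can be while adversarial training still returns the minimum-norm interpolator. For Gaussian features the answer is given by one formula for all norms, and it yields sharp constants for $\ell_2$ and $\ell_\infty$ attacks. For bounded independent features in the proportional regime we obtained the same order, including the logarithmic factor. We have not proved that the Gaussian constants are universal. Theorem 3 also leaves out $m/n\to1$, and Theorem 4 leaves out $m/n\to\infty$, where the constant in Lemma 10 deteriorates.
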